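# Optimum Convex Subsets in Dimension Three and Higher, and Separators of Lattice Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subset $S$ of a set $X$ of $m$ points in $\mathbb R^d$ is convex if $X\cap\operatorname{conv}S=S$. In the plane, convex subsets have an extended formulation of polynomial size. For every fixed $d\ge3$ we determine the smallest possible size, up to a factor $\log m$ in the exponent, for three classes of point sets. For cubic grids it lies between $2^{\Omega(m^\alpha)}$ and $2^{O(m^\alpha\log m)}$, where $\alpha=(d-1)(d-2)/d^2$. The same bounds hold in the worst case over rectangular grids with $\alpha=(d-2)/(d+1)$, and over all point sets with $\alpha=1/2$ for $d=3$ and $\alpha=1$ for $d\ge4$. The lower bounds also apply to semidefinite formulations. The upper bounds come with algorithms for finding a maximum weight convex subset, whose exponents $\alpha$ are optimal under the randomized Exponential Time Hypothesis. The results for cubic grids rest on a separator theorem: the largest treewidth of the graph of a lattice polytope in $[0,n]^d$ is $\Theta(n^{(d-1)(d-2)/d})$.

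**Keywords:** convex subsets, digital convexity, lattice polytopes, treewidth, extended formulation, dynamic programming

**Mathematics Subject Classification:** 90C27, 90C39, 90C57, 52B20

## 1 Introduction

We study a modeling problem from combinatorial optimization together with an extremal problem from the geometry of numbers. The dimension $d$ is fixed throughout, and all implied constants may depend on it.

(i) *Optimum convex subsets*: Let $X$ be a set of $m$ points in $\mathbb R^d$. A subset $S\subseteq X$ is *convex* if $X\cap\operatorname{conv}S=S$. Given point weights of arbitrary sign, the Optimum Convex Subset Problem (OCSP) asks for a convex subset of maximum weight. Let $\mathrm{CS}(X)$ be the convex hull of the characteristic vectors of the convex subsets. An *extended formulation* for $X$ is a linear system whose feasible set projects onto $\mathrm{CS}(X)$, and its *size* is its number of inequalities. For a semidefinite formulation, the size is the order of the matrix inequality.

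In the plane, Dynamic Programming solves the OCSP in cubic time [9, 6], and Queyranne and Wolsey [21] turn this recursion into an extended formulation of size $O(m^3)$. They single out grid points as instances of particular interest. Convex subsets of grids are also the *digitally convex* sets of digital geometry (e.g., [8]). For $d\ge3$ the OCSP is NP-hard [1], and the best upper bounds we know of come from listing all convex subsets. There are at most $2^m$ of these in general, and $2^{O(m^{(d-1)/(d+1)})}$ in a grid [5].

(ii) *Separators of lattice polytopes*: By a theorem of Andrews [2], a lattice polytope in $[0,n]^d$ has $O(n^{d(d-1)/(d+1)})$ vertices, and this is attained [4]. We ask how many vertices are needed to cut its graph apart recursively, that is, how large its treewidth can be. For $d=3$, the planar separator theorem [16] gives $O(n^{3/4})$. For $d\ge4$ no such tool applies, since the graph of a polytope may be complete.

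We show that the answer to (ii) is $\Theta(n^{(d-1)(d-2)/d})$ for every $d\ge3$, and thus $\Theta(n^{2/3})$ for $d=3$. The decomposition behind this bound yields formulations and algorithms for (i), and the polytopes attaining it yield lower bounds. Our results on (i) concern the following classes.

| Class of sets $X$ | Exponent $\alpha$ | $\alpha$ for $d=3$ |
|---|---|---|
| cubic grids $\{0,\dots,n\}^d$ | $(d-1)(d-2)/d^2$ | $2/9$ |
| grids $\prod_{i=1}^d\{0,\dots,n_i\}$, all $n_i\ge1$ | $(d-2)/(d+1)$ | $1/4$ |
| all finite sets | $1/2$ if $d=3$; $1$ if $d\ge4$ | $1/2$ |

*Table 1: The exponents for fixed $d\ge3$.*

Every set in a class has an extended formulation of size $2^{O(m^\alpha\log m)}$, and its OCSP can be solved with as many arithmetic operations. In the worst case over the class, every linear or semidefinite formulation has size $2^{\Omega(m^\alpha)}$, and time $2^{o(m^\alpha)}$ is impossible under the randomized Exponential Time Hypothesis. The lower bounds on size use a recent theorem of Pelleriti and Pokutta [20] on stable set polytopes. The entry $\alpha=1$ follows directly from that theorem and [1], and is included for comparison.

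Section 2 sets up a Dynamic Programming recursion over sets of directions and the associated formulation. Section 3 applies it to grids and proves the upper bound in (ii). Section 4 treats arbitrary point sets in $\mathbb R^3$, using a spatial form of the nested compatibility of [21]. Section 5 contains the lower bounds, and Section 6 some closing remarks.

## 2 Dynamic Programming over Directions

In the plane, convexity can be checked one turn at a time. In this section we give a local test that works in every dimension.

For a nonempty finite set or polytope $T$, let $h_T(u)=\max_{x\in T}u\cdot x$, and let $[T]$ denote the indicator function of $\operatorname{conv}T$. The following fact is classical (see Groemer [11]).

**Lemma 1.** *Let $A_1,\dots,A_r,B_1,\dots,B_r\subset\mathbb R^d$ be finite and nonempty. If for every $u$ the lists $(h_{A_i}(u))_i$ and $(h_{B_i}(u))_i$ agree up to order, then $\sum_i[A_i]=\sum_i[B_i]$.*

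*Proof.* Fix $x\in\mathbb R^d$. The set $U(A)=\{u:u\cdot x>h_A(u)\}$ is empty if $x\in\operatorname{conv}A$, and is a nonempty open convex polyhedral cone otherwise. By hypothesis, each $u$ lies in equally many of the sets $U(A_i)$ and $U(B_i)$.

Take a hyperplane arrangement such that all these cones are unions of its relatively open faces. Sum the two counts over the faces $F$ with signs $(-1)^{\dim F}$. By Euler's relation, each nonempty cone contributes $(-1)^d$. Hence $x$ is missed by equally many of the hulls $\operatorname{conv}A_i$ and $\operatorname{conv}B_i$. $\square$

A *state* is a pair $(T,C)$, where $\emptyset\ne T\subseteq X$ and $C\subseteq\mathbb R^d$. One should think of $T$ as points already chosen and of $C$ as the directions in which the polytope may still grow. A *step* at $(T,C)$ consists of a set $B$ with $T\subseteq B\subseteq X$ and a possibly empty list of successor states $(T_1,C_1),\dots,(T_r,C_r)$, such that:

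- (S1) $T_i\subseteq B$ for all $i$, and the $C_i$ are pairwise disjoint subsets of $C$;
- (S2) $h_B=h_T$ outside $C$;
- (S3) $h_B=h_{T_i}$ on $C_i$, for all $i$.

A *derivation* is a finite rooted tree in which each node $\nu$ carries a state $(T_\nu,C_\nu)$ and a step at that state, with set $B_\nu$, whose successors are the states of the children of $\nu$. It *derives* the polytope $P=\operatorname{conv}\bigcup_\nu B_\nu$.

**Lemma 2.** *If a derivation with root $\nu_0$ derives $P$, then*
$$[P]=[T_{\nu_0}]+\sum_\nu\big([B_\nu]-[T_\nu]\big).\tag{1}$$

*Proof.* Fix $u$ and evaluate all support functions at $u$. If $u\notin C_\nu$, then $h_{B_\nu}=h_{T_\nu}$, and this is at most $h_{B_\mu}$ when $\nu$ has parent $\mu$. In particular, if $u\notin C_{\nu_0}$ then $h_P=h_{T_{\nu_0}}$.

Otherwise, by (S1), the nodes with $u\in C_\nu$ form a path $\nu_0,\dots,\nu_s$. By (S3) we have $h_{B_{\nu_i}}=h_{T_{\nu_{i+1}}}\le h_{B_{\nu_{i+1}}}$ for $i<s$, and so $h_P=h_{B_{\nu_s}}$.

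In both cases the lists $(h_P,(h_{T_\nu})_\nu)$ and $(h_{T_{\nu_0}},(h_{B_\nu})_\nu)$ agree up to order. Now apply Lemma 1. $\square$

A *scheme* for $X$ is a finite collection of states, some of them called initial, and of steps between them, with two properties. The successor relation is acyclic, and every nonempty polytope with vertices in $X$ can be derived from an initial state. We allow several copies of a state, labelled by depth.

Introduce a variable $w_\sigma$ for each state $\sigma$, fixed to zero unless $\sigma$ is initial, and a variable $y_e$ for each step $e$. Write $T_\sigma,T_e,B_e$ for the associated sets, and $a(\sigma,e)$ for the number of times $\sigma$ occurs as a successor of $e$. Consider the system

$$\sum_\sigma w_\sigma\le1,\qquad w,y\ge0;\tag{2}$$

$$\sum_{e\text{ at }\sigma}y_e=w_\sigma+\sum_e a(\sigma,e)\,y_e\qquad\text{for all states }\sigma;\tag{3}$$

$$z_x=\sum_\sigma[T_\sigma](x)\,w_\sigma+\sum_e\big([B_e](x)-[T_e](x)\big)\,y_e\qquad\text{for all }x\in X.\tag{4}$$

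This is a hypergraph flow model in the sense of Martin, Rardin and Campbell [17].

**Theorem 3.** *For any scheme, (2)–(4) is an extended formulation for $X$. Given a scheme whose steps have boundedly many successors, the OCSP can be solved with a number of arithmetic operations polynomial in $m$ and in the number of states and steps.*

*Proof.* The empty set corresponds to $w=y=0$. For any other convex subset, count how often each step occurs in a derivation of its hull. By (1), this gives a feasible solution in which $z$ is its characteristic vector.

Conversely, let $(w,y,z)$ be feasible. Choose the root state $\sigma$ with probability $w_\sigma$, and the empty set with the remaining probability. At each state reached, independently choose a step with probability proportional to $y_e$. By (3) and induction along the acyclic order, this is well defined and step $e$ is used $y_e$ times in expectation. By (1) and (4), $z$ is the expected characteristic vector of the resulting convex subset.

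Finally, let $f(T)$ be the weight of $X\cap\operatorname{conv}T$, and compute
$$G(\sigma)=\max_{e\text{ at }\sigma}\Big(f(B_e)-f(T_e)+\sum_\tau a(\tau,e)\,G(\tau)\Big),$$
where the sum is over the successors $\tau$ of $e$ and $\max\emptyset=-\infty$. By (1), the optimum is the largest of $0$ and the values $f(T_\sigma)+G(\sigma)$ for initial $\sigma$. $\square$

In the schemes below, the sets $C$ are unions of faces of an arrangement of $m^{O(1)}$ hyperplanes. After adding the hyperplanes $(x-x')^\perp$ for distinct $x,x'\in X$, conditions (S1)–(S3) can be tested on one point of each face. A candidate step can thus be checked with $m^{O(1)}$ operations, and it suffices to count the candidates.

## 3 Convex Subsets of Grids

In this section $d\ge2$, and $X$ is a subset of a grid $\prod_i\{0,\dots,n_i\}$ with $m$ points, where $1\le n_1\le\dots\le n_d$. At the cost of a constant factor in $m$, we assume that the $n_i$ are powers of two.

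We use Andrews' theorem [2]: *a full-dimensional lattice polytope of volume $V$ in $\mathbb R^r$ has $O(V^{(r-1)/(r+1)})$ vertices.* The idea is to cut the space of directions along rational hyperplanes and apply this theorem, with $r=d-1$, on each cut. As the cuts get finer, the lattice seen on a cut becomes denser, but the relevant part of the polytope becomes flatter at the same rate.

### 3.1 Cutting along rational walls

Fix $j\in\{0,\dots,d-2\}$ and let $J=\{j+1,\dots,d\}$. The first $j$ coordinates will not be cut; for cubic grids we take $j=0$. For a direction $u$, put $v_i=n_iu_i$ for $i\in J$.

For $s\ge0$, divide each facet of $[-1,1]^J$ into cubes of side $2^{-s}$. A *cell of level $s$* consists of all $u\in\mathbb R^d$ for which $v$ lies in the closed cone spanned by one such cube. With $\mathbb R^d$ added as the root, the cells form a tree of bounded degree under inclusion. Each cell other than the root has $2(d-j-1)$ facets, which we call its *walls*.

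Let $P$ be a nonempty polytope with vertices in $X$. Each vertex $x$ has a full-dimensional normal cone $N_x=\{u:u\cdot x=h_P(u)\}$. For a wall $F$, let
$$T(F)=\{x\text{ a vertex of }P:\ \dim(N_x\cap F)=d-1\}.$$
The cones of these vertices cover a dense subset of $F$, so $h_{T(F)}=h_P$ on $F$.

**Lemma 4.** *For every wall $F$, of any level, $|T(F)|=O(W_j)$, where*
$$W_j=n_1\cdots n_j\,(n_{j+2}\cdots n_d)^{(d-j-2)/(d-j)}.$$

*Proof.* Suppose first that $j=0$. There are distinct indices $i,c$, an integer $a$ and a sign $\epsilon$ such that $F$ is spanned by a base on which
$$v_c=\epsilon,\qquad v_i=a\,2^{-s},$$
while each $v_l$ with $l\in I=\{1,\dots,d\}\setminus\{i,c\}$ ranges over an interval of length $2^{-s}$. Let $M=\max(n_i,n_c)$ and define
$$\xi(x)=a\frac M{n_i}x_i+\epsilon\,2^s\frac M{n_c}x_c,\qquad \pi(x)=\big((x_l)_{l\in I},\ \xi(x)\big).$$
The linear map $\pi$ has rank $d-1$ and sends $\mathbb Z^d$ into $\mathbb Z^{d-1}$. For $u$ in the base of $F$,
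$$2^sM\,u\cdot x=\xi(x)+2^sM\sum_{l\in I}\frac{v_l}{n_l}x_l.\tag{5}$$

Thus $F$ corresponds to a full-dimensional cone of linear functions of $\pi(x)$. It follows that $\pi(x)$ is a vertex of $\pi(P)$ for each $x\in T(F)$. Since the fibres of $\pi$ are lines, at most two vertices of $P$ have the same image. This already settles the case $d=2$.

Fix $u^0$ in the base and a vertex $x^0$ maximizing it. Each $x\in T(F)$ maximizes some $u$ in the base, and so
$$0\le u^0\cdot(x^0-x)\le(u^0-u)\cdot(x^0-x)\le d\,2^{-s}.$$
By (5), $\xi(x)$ lies in an interval of length $dM$ whose position is an affine function of $(x_l)_{l\in I}$. Hence $\pi(T(F))$ lies in a parallelepiped of volume
$$dM\prod_{l\in I}n_l\le d\,n_2\cdots n_d,$$
which does not depend on $s$.

The lattice points of this parallelepiped affinely span $\mathbb R^{d-1}$, since at least two lie above each point of $\prod_{l\in I}\{0,\dots,n_l\}$. If $\pi(T(F))$ is not full-dimensional, we add such points one at a time, each outside the current affine hull. This preserves convex position. Andrews' theorem now gives $|T(F)|=O((n_2\cdots n_d)^{(d-2)/d})$.

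For $j>0$, write $F=\mathbb R^j\times F'$. Group the vertices of $P$ into $O(n_1\cdots n_j)$ classes according to their first $j$ coordinates, and view the hull of each class as a polytope in $\mathbb R^J$. If $x\in T(F)$, then $x$ is optimal within its class for a $(d-j-1)$-dimensional set of directions in $F'$. The case already proved, in dimension $d-j$, bounds the number of such $x$ in each class. $\square$

### 3.2 The resulting decomposition

Truncate the tree of cells at level $D$. For a cell $K$ other than the root, let $T_K$ be the union of the sets $T(F)$ over its walls, so that $h_{T_K}=h_P$ on $\partial K$. Let the *bag* $B_K$ be the union of $T_K$ and the sets $T_{K'}$ of the children $K'$ of $K$. At the root, let both $T_K$ and $B_K$ be the union of the children's sets. By Lemma 4, every bag has $O(W_j)$ points.

**Lemma 5.** *For a suitable $D=O(\log m)$, independent of $P$, the bags form a tree decomposition of the graph of $P$. Together with the states $(T_K,\operatorname{int}K)$, they also form a derivation of $P$.*

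*Proof.* Let $K$ be a cell other than the root, and $x$ a vertex not in $T_K$. Then $N_x\cap\partial K$ has dimension less than $d-1$. So $\operatorname{int}N_x$ misses $\partial K$, and lies either in $\operatorname{int}K$ or in the complement of $K$. Accordingly, call $x$ *inside* or *outside* $K$.

If $x$ belongs to a bag of the subtree rooted at $K$, then $N_x\cap K$ has dimension at least $d-1$, so $x$ is inside. If $x$ belongs to any other bag, then $N_x$ has a $(d-1)$-dimensional intersection with a wall that misses $\operatorname{int}K$, so $x$ is outside.

*Every vertex is in a bag.* The system $u\cdot(x-x')\ge1$, over all vertices $x'\ne x$, is feasible. By Cramer's rule it has a solution $u$ with $\|u\|_\infty\le d!\,n_d^d$. Changing one coordinate of $u$ by at most $1/n_d$ keeps it in $N_x$. On the other hand, a cell of level $D$ containing $u$ meets some axis-parallel line through $u$ in a segment of length at most $2^{-D}d!\,n_d^{d+1}$. So for a suitable $D=O(\log m)$, no leaf cell contains $N_x$. Since $\operatorname{int}N_x$ meets some leaf cell $K$, the vertex $x$ is neither inside nor outside $K$, and hence $x\in T_K$.

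*Tree decomposition.* A vertex occurring on both sides of the tree edge above $K$ must belong to $T_K$, and therefore to both bags at the ends of that edge. Thus the bags containing a given vertex form a subtree.

Suppose the subtrees of two adjacent vertices $x,x'$ were disjoint. They would be separated by the edge above some cell $K$, with one of $x,x'$ inside $K$ and the other outside. Then the $(d-1)$-dimensional cone $N_x\cap N_{x'}$ lies in $\partial K$, which contradicts $x\notin T_K$.

*Derivation.* Condition (S1) is clear. Let $x\notin T_K$. Suppose that $x$ is inside $K$ and $u\notin\operatorname{int}K$, or that $x$ is outside $K$ and $u\in K$. The segment from a point $u^0\in\operatorname{int}N_x$ to $u$ meets $\partial K$ at some $u^1\ne u^0$. The convex function $u'\mapsto h_{T_K}(u')-u'\cdot x$ is negative at $u^0$ and nonnegative at $u^1$. It is therefore nonnegative at $u$.

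Applied to $x\in B_K\setminus T_K$, this gives (S2). Applied to the points of the parent's bag that are not in $T_K$, it gives (S3). $\square$

We thus obtain a scheme by allowing all states $(T,\operatorname{int}K)$, and all steps leading from a cell to its children, whose point sets have $O(W_j)$ elements. The states at the root are initial. There are $m^{O(1)}$ cells, and hence $m^{O(W_j)}$ candidate states and steps.

It remains to choose $j$. For a cubic grid, $W_0=n^{(d-1)(d-2)/d}$. In general, with $V=n_1\cdots n_d$, we claim that
$$\min_jW_j\le V^{(d-2)/(d+1)}.$$
This is clear for $d=2$. If $n_1\ge V^{1/(d+1)}$, then $W_0=(V/n_1)^{(d-2)/d}$ satisfies the bound. Otherwise, induction applied to $n_2,\dots,n_d$ gives some $j\ge1$ with
$$W_j\le n_1(V/n_1)^{(d-3)/d}=n_1^{3/d}\,V^{(d-3)/d}\le V^{(d-2)/(d+1)}.$$
Together with Theorem 3, this proves our main upper bound.

**Theorem 6.** *Fix $d\ge2$, and let $X$ be a subset of a $d$-dimensional grid with $m$ points. Let $W=m^{(d-1)(d-2)/d^2}$ if the grid is cubic, and $W=m^{(d-2)/(d+1)}$ otherwise. Then $X$ has an extended formulation of size $m^{O(W)}$, and its OCSP can be solved with $m^{O(W)}$ arithmetic operations. The graph of every polytope with vertices in $X$ has treewidth $O(W)$.*

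## 4 Nested Compatibility in Three Dimensions

Now let $X$ be any set of $m$ points in $\mathbb R^3$, with no general position assumption. We guess a planar separator of the unknown solution, as is done for other geometric problems (e.g., [18]). The difficulty is to certify, with little extra information, that the two sides can be chosen independently. The key fact is that around each edge of the hull of the chosen points, the conflicts are nested, just as they are around each polygon vertex in [21].

Let $T\subseteq X$ have affine dimension $r\in\{2,3\}$. For $A\subseteq X\cap\operatorname{aff}T$, define
$$R(T,A)=\{u:\ u\cdot a>h_T(u)\text{ for some }a\in A\}.$$
Let $E(T)$ be the set of directions whose optimal face in $\operatorname{conv}T$ has dimension at least $r-2$. This is the union of the normal cones of the $O(|T|)$ *ridges* of $\operatorname{conv}T$, that is, of its edges if $r=3$ and its vertices if $r=2$. Put
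$$\operatorname{cl}_TA=\{x\in X\cap\operatorname{aff}T:\ R(T,\{x\})\cap E(T)\subseteq R(T,A)\}.$$
Note that $A\subseteq\operatorname{cl}_TA$.

**Lemma 7.** *For $A,A'\subseteq X\cap\operatorname{aff}T$, the following hold.*

*(a) Some subset of $A$ with $O(|T|)$ points has the same closure as $A$.*

*(b) If $R(T,A)$ and $R(T,A')$ are disjoint, then so are $R(T,\operatorname{cl}_TA)$ and $R(T,\operatorname{cl}_TA')$.*

*(c) If $T\subseteq T'$ and $T'\cup A'\subseteq T\cup A$, then $R(T',\operatorname{cl}_{T'}A')\subseteq R(T,\operatorname{cl}_TA)$.*

*Proof.* (a) Modulo directions orthogonal to $\operatorname{aff}T$, the normal cone of a ridge is spanned by a segment, and $h_T$ is linear on it. Each $R(T,\{a\})$ therefore cuts out an initial or a final part of this segment. The initial parts are nested, and so are the final parts. For each ridge, keep a point of $A$ with the largest part of each kind.

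(b) It suffices to show that if $R(T,\{a\})\cap R(T,\{b\})$ is nonempty, then it meets $E(T)$. This is trivial for $r=2$, where $E(T)=\mathbb R^3$.

For $r=3$, a common direction lies in the normal cone of some vertex $t$ of $\operatorname{conv}T$. This cone is spanned by a polygon whose boundary lies in $E(T)$. The function $\min\{u\cdot(a-t),\,u\cdot(b-t)\}$ is positive somewhere on the polygon. It is linear on each of at most two pieces separated by a line, so it attains its maximum on the boundary.

(c) Let $x\in\operatorname{cl}_{T'}A'$ and $u\in E(T)\setminus R(T,A)$. Then $h_T(u)=h_{T'}(u)=h_{T'\cup A'}(u)$. Hence $u\in E(T')\setminus R(T',A')$, and so $u\cdot x\le h_{T'}(u)=h_T(u)$. This shows that $\operatorname{cl}_{T'}A'\subseteq\operatorname{cl}_TA$. The claim follows since $h_{T'}\ge h_T$. $\square$

**Theorem 8.** *Every set of $m\ge2$ points in $\mathbb R^3$ has an extended formulation of size $m^{O(\sqrt m)}$, and its OCSP can be solved with $m^{O(\sqrt m)}$ arithmetic operations.*

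*Proof.* Allow the states $(T,R(T,\operatorname{cl}_TA))$ with $|T|,|A|=O(\sqrt m)$, and the states $(T,\emptyset)$ with $|T|\le2$. Take copies for $O(\log m)$ depths, those of depth zero being initial. Allow all steps with $|B|=O(\sqrt m)$ and at most two successors, lying at the next depth. There are $m^{O(\sqrt m)}$ candidates. By Theorem 3, it suffices to derive every polytope $P$ with vertices in $X$.

A single node suffices if $\dim P\le1$. Otherwise we build a tree of pairs $(T,A)$ of disjoint sets of vertices of $P$, such that all neighbours of $A$ lie in $T\cup A$. At the root, $T$ is an affine basis of $\operatorname{aff}P$ and $A$ consists of the other vertices.

If $A=\emptyset$, the node is a leaf with $B=T$. Otherwise, since the graph of $P$ is planar, the separator theorem [16] partitions $A$ into $A_0,A_1,A_2$, with $|A_0|=O(\sqrt{|A|})$, with $|A_1|,|A_2|\le2|A|/3$, and with no edge between $A_1$ and $A_2$. Put $B=T\cup A_0$ and create the children $(B,A_1)$ and $(B,A_2)$. The depth is $O(\log m)$, and summing a geometric series gives $|B|=O(\sqrt m)$ throughout.

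Give the pair $(T,A)$ the state $(T,R(T,\operatorname{cl}_TA))$, which is allowed by Lemma 7(a). Condition (S3) is trivial, and (S2) holds since $A_0\subseteq A$. For any $u$, the vertices with $u\cdot x>h_B(u)$ induce a connected subgraph, because each has an increasing path to the optimal face. This subgraph avoids $B$, so it cannot meet both $A_1$ and $A_2$. Thus $R(B,A_1)\cap R(B,A_2)=\emptyset$, and (S1) follows from Lemma 7(b) and (c). $\square$

For arbitrary sets in dimension $d\ge4$, the upper bound of Table 1 is obtained by listing all convex subsets.

## 5 Lower Bounds

### 5.1 From formulas to convex subsets

Let $\mathrm{STAB}(G)$ denote the stable set polytope of a graph $G$. A *formula* is a conjunction of clauses with at most three literals each. Its *length* is its number of variables plus its number of clauses, and $\mathrm{SAT}(\varphi)$ is the convex hull of its satisfying assignments. We use two sources of hardness.

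- Pelleriti and Pokutta [20, Main Theorem 4] prove that for all large $N$ there is an $N$-node graph $G$ of bounded degree such that every linear or semidefinite extended formulation of $\mathrm{STAB}(G)$ has size $2^{\Omega(N)}$. With one clause per edge, $\mathrm{STAB}(G)=\mathrm{SAT}(\varphi)$ for a formula of length $O(N)$.
- The randomized Exponential Time Hypothesis, combined with the Sparsification Lemma [13], implies that no randomized algorithm decides the satisfiability of formulas of length $N$ in time $2^{o(N)}$.

Recall that passing to a face or to a projection does not increase the minimum size of a formulation. The next lemma follows the standard reductions of Lichtenstein [15], and is proved in the Appendix. A graph is *subcubic* if its degrees are at most three.

**Lemma 9.** *From a formula $\varphi$ of length $N$ one can construct, in polynomial time, a subcubic graph $H$ whose stability number determines whether $\varphi$ is satisfiable, and such that $\mathrm{SAT}(\varphi)$ is a projection of a face of $\mathrm{STAB}(H)$. One can require either that $H$ has $O(N)$ nodes, or that it comes with a subdivision contained in a square grid graph of side $O(N)$.*

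We say that a polytope $Z$ *hosts* $H$ if:

- the graph of $Z$ contains a subdivision of $H$; and
- there are pairwise disjoint 2-faces $F_e$ of $Z$, one for each edge $e$ of $H$, such that $F_e$ contains at least two nodes of the subdivision, all of them inner nodes of the path replacing $e$.

A subdivision is *odd* if every edge is replaced by a path of odd length. Part (a) of the next lemma is essentially the reduction of Abam, Lavasani and Pankratov [1].

**Lemma 10.** *(a) Let $G$ be a subgraph of the graph of a polytope, and let $X$ contain the nodes of $G$ and the midpoints of its edges. Then $\mathrm{STAB}(G)$ is a projection of a face of $\mathrm{CS}(X)$. The stability number of $G$ is the optimum of an OCSP on $X$ with weights in $\{-1,0,1\}$.*

*(b) If $Z$ hosts $H$, then some odd subdivision $G$ of $H$ is a subgraph of the graph of a polytope spanned by vertices of $Z$. Moreover, $\mathrm{STAB}(H)$ is a projection of a face of $\mathrm{STAB}(G)$, and the stability numbers differ by half the number of added nodes.*

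*Proof.* (a) A convex subset containing both ends of an edge contains its midpoint. Conversely, since nodes and edges of $G$ are faces of the polytope, the hull of a stable set contains no further node and none of the midpoints. So the face of $\mathrm{CS}(X)$ on which all midpoint variables vanish projects onto $\mathrm{STAB}(G)$.

Give weight $1$ to the nodes, $-1$ to the midpoints and $0$ to all other points. A convex subset with node set $U$ has weight at most $|U|$ minus the number of edges within $U$. This is at most the stability number, and a maximum stable set attains it.

(b) On the path replacing $e$, let $x$ and $x'$ be the first and last nodes in $F_e$. Delete the part of the path between them. Rejoin them either directly or through a third vertex of $F_e$, whichever makes the length odd. Do this for every $e$, and let $Z'$ be the hull of the remaining nodes. Then $Z'\cap F_e$ is a face of $Z'$ which is a segment or a triangle, so the new edges are edges of $Z'$. So are the retained edges of $Z$.

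A stable set contains at most $t$ of the $2t$ inner nodes of a path, and $t$ is attainable exactly when it does not contain both ends. Requiring $t$ on every path gives the desired face. The formula for the stability number follows as in (a). $\square$

It remains to find small lattice polytopes that host large graphs.

### 5.2 Dimension three

Let $(a_i,b_i)$, $0\le i\le L$, be lattice points with $a_0<\dots<a_L$, such that the piecewise linear function $g$ through them has strictly increasing slopes. Let
$$Z=\operatorname{conv}\{(a_i,\ a_j,\ b_i+b_j):\ 0\le i,j\le L\}.$$
The lower boundary of $Z$ is the graph of $g(x_1)+g(x_2)$. Hence the graph of $Z$ contains the square grid graph of side $L$, and every unit square of this grid is a 2-face.

It follows that $Z$ hosts every graph having a subdivision in the grid graph of side $\lfloor L/5\rfloor$. Indeed, enlarge the drawing by a factor of five. On each path pick one enlarged edge, and let $F_e$ be the unit square above, or to the right of, its middle fifth.

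We use two choices of the points.

- The parabola $(a_i,b_i)=(i,i^2)$ puts $Z$ in a grid with $O(L^4)$ points. This is the paraboloid lifting also used in [10].
- For Jarník's polygon [14], take the partial sums of the primitive vectors of $\{1,\dots,\ell\}^2$, sorted by slope. Then $L=\Theta(\ell^2)$ and $Z\subseteq[0,2\ell^3]^3$, so $Z$ lies in a cube of side $O(L^{3/2})$.

### 5.3 Dimension four and higher

Let $d\ge4$, $k=d-1$ and $\rho=1/(10d)$. Given a polytope $Z\subset\mathbb R^d$ and a scale $\lambda>0$, the *region* of a vertex $x$ is
$$\{u\in\mathbb R^k:\ (\lambda u,1)\in N_x\}.$$
The regions are closed and convex, and they cover $\mathbb R^k$. The vertices whose regions contain a given point are those of a face of $Z$, and the graph of a face is connected. Consequently, *the vertices whose regions meet a given segment induce a connected subgraph.*

Divide $[0,L]^k$ into unit *blocks* $b+[0,1]^k$, where $b\in\{0,\dots,L-1\}^k$. A *tube of direction $i$* is the union of $L$ blocks that agree in all coordinates except the $i$th. It is *good* if every region that meets it has width at most $\rho$ in each coordinate other than the $i$th. Otherwise it is *bad*.

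The next lemma is a version of the cube wiring theorem of [7] that tolerates bad tubes. It uses Valiant's routing through random intermediate points [22].

**Lemma 11.** *There are constants $\eta,c>0$ such that the following holds for large $L$. If in each direction at most a fraction $\eta$ of the tubes are bad, then $Z$ hosts every subcubic graph $H$ with at most $cL^{k-1}$ nodes. The subdivision and the faces can be found in expected polynomial time.*

*Proof.* We first choose blocks for the nodes, and then turn them into paths on $Z$.

*Choosing blocks.* For every node $v$ and every edge $e$ of $H$, choose a block uniformly and independently. For each incident pair $(v,e)$, walk from the block of $v$ to the block of $e$ in $k$ moves, replacing one coordinate at a time in a fixed order. Choose these orders so that the walks leaving $v$ start with different coordinates, and the two walks reaching $e$ end with different coordinates. This is possible since $k\ge3$.

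The walks form a subdivision $H'$ of $H$. Each edge of $H'$ has a direction, and each node $p$ has a uniformly distributed block $b(p)$. We want to avoid the following events:

1. some tube through $b(p)$ is bad;
2. two adjacent nodes have the same block;
3. two distinct nonadjacent nodes have blocks that differ in at most one coordinate.

An event of type 1 has probability at most $k\eta$, and one of type 2 has probability $1/L$. For type 3, let $\delta$ be the number of coordinates in which the two blocks are copied from different random choices. The probability is at most $\delta L^{1-\delta}$. Our choice of orders ensures $\delta\ge2$, and for a given node we have $\delta=k$ for all but $O(1)$ other nodes.

Each random choice affects $O(1)$ nodes of $H'$, and each event depends on at most four choices. So the events sharing a choice with a given event, itself included, have total probability $O(\eta+1/L+c)$. We make this at most $1/4$. The Lovász Local Lemma then applies, with the weight of each event equal to twice its probability. All the events can therefore be avoided, in expected polynomial time [19].

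Now each edge $pq$ of $H'$ has its own good tube. This tube contains $b(p)$ and $b(q)$, and contains the block of no other node, since $H'$ has no triangle.

*Constructing paths.* Let $\mathbf 1=(1,\dots,1)$. Represent a node $p$ by the segment
$$\Delta_p=\{b(p)+\theta\mathbf 1:\ 1/d\le\theta\le k/d\},$$
and an edge $pq$ of direction $i$ by the axis-parallel segment $\Sigma_{pq}$ from $b(p)+(i/d)\mathbf 1$ to $b(q)+(i/d)\mathbf 1$.

No region meets two edge segments. Two such segments of the same direction are at distance at least $1$ in some other coordinate. Two of different directions are at distance at least $1/d$ in any third coordinate. In both cases, goodness excludes a common region.

A region meeting the block $b(p)$ has width at most $\rho$ in all coordinates, since all tubes through this block are good. As $2\rho<1/d$, we obtain:

> $(*)$ A region that meets $\Delta_p$, or that touches a region meeting $\Delta_p$, lies in the interior of the block $b(p)$. Among our segments it can meet only $\Delta_p$ and the $\Sigma_{pq}$.

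Let $V_p$ and $V_{pq}$ be the connected vertex sets whose regions meet $\Delta_p$ and $\Sigma_{pq}$, respectively. The $V_p$ are pairwise disjoint, and so are the $V_{pq}$. Each $V_{pq}$ meets $V_p$, $V_q$ and no other node set. Take a shortest path from $V_p$ to $V_q$ within each $V_{pq}$, and join the at most three ends in each $V_p$ by a minimal tree. The result is a subdivision of $H'$, and hence of $H$.

*Choosing faces.* For an edge $e$ of $H$, let $p$ be the middle node of its path in $H'$. The path of $e$ on $Z$ contains a vertex $x\in V_p$. Let $F_e$ be a 2-face containing an edge of this path at $x$.

The region of $x$ is nonempty and bounded, so every nonzero vector of $N_x$ has positive last coordinate. The normal cone of $F_e$ is a nonzero subcone of $N_x$. Therefore the regions of all vertices of $F_e$ have a common point. By $(*)$ they all lie in the interior of $b(p)$, and any of these vertices that belongs to the subdivision is an inner node of the path of $e$. Different edges use different blocks, so the faces are disjoint. $\square$

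For rectangular grids, Arnold's paraboloid [3] suffices. Let $Z$ be the hull of the points $(x,-\|x\|_2^2)$ with $x\in\{-1,\dots,L/\rho+1\}^k$, and let $\lambda=2/\rho$. The regions meeting $[0,L]^k$ are cubes of side $\rho$, so all tubes are good. Up to translation, $Z$ lies in a grid with $O(L^{d+1})$ points.

This polytope is too tall for cubic grids. For those we use a zonotope whose generators all lie in coordinate hyperplanes.

**Lemma 12.** *Fix $\eta\in(0,1)$, and let $L=\ell^{\,k}$ for a positive integer $\ell$. There is a lattice polytope $Z$ in a cube of side $O(\ell^d)$ such that, for $\lambda=1/L$, at most a fraction $\eta$ of the tubes in each direction are bad.*

*Proof.* Let $A$ be a large constant. Let $Z$ be the Minkowski sum of the segments $[0,(a,-b)]$ over all $(a,b)\in\mathbb Z^k\times\mathbb Z$ with entries at most $A\ell$ in absolute value, such that $a\neq0$ and some coordinate of $a$ is zero. There are $O(\ell^k)$ summands, each of length $O(\ell)$, so $Z$ fits in a cube of side $O(\ell^d)$. Every region lies on one side of each of the hyperplanes $a\cdot u=bL$.

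Fix a direction $i$. We use only the hyperplanes with $a_i=0$, and drop coordinate $i$ from the notation. A tube then becomes a cube $t+[0,1]^{k-1}$, with $t\in\{0,\dots,L-1\}^{k-1}$. Associate with it the lattice
$$\Lambda_t=\Big\{\frac1\ell\,(a,\ a\cdot t-bL):\ a\in\mathbb Z^{k-1},\ b\in\mathbb Z\Big\}\subset\mathbb R^k,$$
which has determinant $L/\ell^k=1$. Define $\varepsilon$ by $(3\varepsilon)^k=\eta$.

*Few of these lattices have a short vector.* Suppose that $\Lambda_t$ has a nonzero vector of maximum norm at most $\varepsilon$. Then $0<\|a\|_\infty\le\varepsilon\ell$, and $a\cdot t$ is within $\varepsilon\ell$ of a multiple of $L$. There are at most $(3\varepsilon\ell)^{k-1}$ such vectors $a$.

For fixed $a$ and uniform $t$, the residue $a\cdot t \bmod L$ is uniform on the multiples of $\gcd(a,L)$, and $\gcd(a,L)\le\varepsilon\ell$. The second condition therefore has probability at most $3\varepsilon\ell/L$. So a short vector exists for at most a fraction $(3\varepsilon)^k=\eta$ of the tubes.

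*All other tubes are good.* If $\Lambda_t$ has no such vector, Minkowski's second theorem provides $k$ independent lattice vectors of norm at most $\varepsilon^{1-k}$. Every point of $\mathbb R^k$ is then within $\gamma=k\varepsilon^{1-k}$ of $\Lambda_t$.

Let $y\in t+[0,1]^{k-1}$ and $M=8k\gamma/\rho$. For each coordinate $l$ and sign $\sigma$, choose a vector of $\Lambda_t$ within $\gamma$ of
$$M\big(\sigma e_l,\ -\sigma(y_l-t_l)-\rho/4\big).$$
Its integer coefficients satisfy $\|a\|_\infty\le(M+\gamma)\ell$ and $|b|\le k\|a\|_\infty+2M+\gamma$. Both are at most $A\ell$ for a suitable constant $A$. For $\|u-y\|_\infty\le1$ we have
$$\Big|\frac{a\cdot u-bL}{M\ell}-\Big(\sigma(u_l-y_l)-\frac\rho4\Big)\Big|\le\frac\gamma M\big(\|u-t\|_1+1\big)<\frac\rho4.$$

Let $Q$ be the cube of side $\rho$ centred at $y$. The last inequality shows that $a\cdot u=bL$ strictly separates $y$ from the facet $\sigma(u_l-y_l)=\rho/2$ of $Q$. This holds for every facet. Hence the projection of a region, if it contains $y$, is contained in $Q$. Since $y$ was arbitrary, the tube is good. $\square$

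### 5.4 The resulting bounds

We can now prove that the exponents of Sections 3 and 4 are optimal.

**Theorem 13.** *Fix $d\ge3$, a class in Table 1, and its exponent $\alpha$.*

*(a) For all large $m$, the class contains a set with at most $m$ points for which every linear or semidefinite extended formulation has size $2^{\Omega(m^\alpha)}$. For cubic grids, this holds for every large grid, with $m$ its number of points.*

*(b) Under the randomized Exponential Time Hypothesis, the OCSP on this class cannot be solved in time $2^{o(m^\alpha)}$, even with weights in $\{-1,0,1\}$.*

*Proof.* Let $\varphi$ be a formula of length $N$. Take $H$ from Lemma 9, in the grid version if $d=3$ and in the linear-size version if $d\ge4$. By Sections 5.2 and 5.3, $H$ is hosted by each of the polytopes constructed there, for some $L=\Theta(N^{1/(d-2)})$.

Dilate the host by two, so that midpoints are integral, and apply Lemma 10. After a translation, we may take for $X$:

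- any sufficiently large cubic grid, where side $O(L^{d/(d-1)})$, and thus $m=O(N^{d^2/((d-1)(d-2))})$, suffices;
- a grid with $m=O(L^{d+1})=O(N^{(d+1)/(d-2)})$ points;
- for $d=3$, just the $m=O(N^2)$ nodes and midpoints.

For arbitrary sets with $d\ge4$, place the nodes of $H$ on the moment curve, as in [1]. Their hull has a complete graph, so Lemma 10(a) applies with $m=O(N)$.

In every case $m^\alpha=O(N)$, and $\mathrm{SAT}(\varphi)$ is a projection of a face of $\mathrm{CS}(X)$. Choosing $\varphi$ from [20] proves (a). The construction takes expected polynomial time, and the optimum of the resulting OCSP determines whether $\varphi$ is satisfiable. This proves (b). $\square$

The square grid graph of side $L$ has treewidth at least $L$. There are subcubic graphs whose treewidth is linear in their number of nodes (e.g., [12]), and subdividing edges does not lower treewidth. Hence the hosts constructed above have treewidth $\Omega(L^{d-2})$. With Theorem 6, this answers question (ii) of the Introduction.

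**Corollary 14.** *For fixed $d\ge3$, the largest treewidth of the graph of a lattice polytope in $[0,n]^d$ is $\Theta(n^{(d-1)(d-2)/d})$. Over all $d$-dimensional grids with at most $m$ points, the largest treewidth of the graph of a polytope with vertices in the grid is $\Theta(m^{(d-2)/(d+1)})$.*

## 6 Concluding Remarks

For the classes considered here, the cost of modeling convexity is governed by the size of the separators of the candidate polytopes. A polygon is cut by two vertices, which accounts for the polynomial bounds in the plane. A lattice polytope in $[0,n]^d$ is cut by about as many vertices as a lattice polytope in $[0,n]^{d-1}$ can have.

The upper bounds extend to convex subsets with a prescribed number of points, as considered in [9, 21]. One adds to each state the number of points contributed by its subtree. By (1) this number lies between $0$ and $m$, so the scheme grows by a polynomial factor only.

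Every full-dimensional lattice polytope is unimodularly equivalent to one contained in a box of comparable volume [5]. Theorem 6 therefore gives a counterpart of Andrews' theorem: a full-dimensional lattice polytope of volume $V$ has a graph of treewidth $O(V^{(d-2)/(d+1)})$. The paraboloid shows that this is tight.

The treewidth bounds are tight up to constant factors. For formulation size and running time, we have not closed the gap of a factor $\log m$ in the exponent between Theorems 6 and 8 and Theorem 13. We also leave open the exact exponent for a grid of prescribed, unequal side lengths.

## References

[1] M. A. Abam, A. M. Lavasani, and D. Pankratov, *Maximum weight convex polytope*, arXiv:2207.12915 (2022).

[2] G. E. Andrews, *A lower bound for the volume of strictly convex bodies with many boundary lattice points*, Trans. Amer. Math. Soc. **106** (1963), 270–279.

[3] V. I. Arnold, *Statistics of integral convex polygons*, Funct. Anal. Appl. **14** (1980), 79–81.

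[4] I. Bárány and D. G. Larman, *The convex hull of the integer points in a large ball*, Math. Ann. **312** (1998), 167–181.

[5] I. Bárány and A. M. Vershik, *On the number of convex lattice polytopes*, Geom. Funct. Anal. **2** (1992), 381–393.

[6] C. Bautista-Santiago, J. M. Díaz-Báñez, D. Lara, P. Pérez-Lantero, J. Urrutia, and I. Ventura, *Computing optimal islands*, Oper. Res. Lett. **39** (2011), 246–251.

[7] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, and T. C. van der Zanden, *A framework for Exponential-Time-Hypothesis-tight algorithms and lower bounds in geometric intersection graphs*, SIAM J. Comput. **49** (2020), 1291–1331.

[8] L. Crombez, G. D. da Fonseca, and Y. Gérard, *Peeling digital potatoes*, arXiv:1812.05410 (2018).

[9] D. Eppstein, M. Overmars, G. Rote, and G. Woeginger, *Finding minimum area k-gons*, Discrete Comput. Geom. **7** (1992), 45–58.

[10] P. Giannopoulos and C. Knauer, *Finding a largest empty convex subset in space is W[1]-hard*, arXiv:1304.0247 (2013).

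[11] H. Groemer, *Minkowski addition and mixed volumes*, Geom. Dedicata **6** (1977), 141–163.

[12] M. Grohe and D. Marx, *On tree width, bramble size, and expansion*, J. Combin. Theory Ser. B **99** (2009), 218–228.

[13] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci. **63** (2001), 512–530.

[14] V. Jarník, *Über die Gitterpunkte auf konvexen Kurven*, Math. Z. **24** (1926), 500–518.

[15] D. Lichtenstein, *Planar formulae and their uses*, SIAM J. Comput. **11** (1982), 329–343.

[16] R. J. Lipton and R. E. Tarjan, *A separator theorem for planar graphs*, SIAM J. Appl. Math. **36** (1979), 177–189.

[17] R. K. Martin, R. L. Rardin, and B. A. Campbell, *Polyhedral characterization of discrete dynamic programming*, Oper. Res. **38** (1990), 127–138.

[18] D. Marx and M. Pilipczuk, *Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams*, Proc. ESA 2015, Springer, 865–877.

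[19] R. A. Moser and G. Tardos, *A constructive proof of the general Lovász Local Lemma*, J. ACM **57** (2010), Article 11.

[20] N. Pelleriti and S. Pokutta, *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578 (2026).

[21] M. Queyranne and L. A. Wolsey, *Optimum turn-restricted paths, nested compatibility, and optimum convex polygons*, CORE Discussion Paper 2016/20.

[22] L. G. Valiant, *A scheme for fast parallel communication*, SIAM J. Comput. **11** (1982), 350–361.

## Appendix

*Proof of Lemma 9.* For each variable $x$ take a cycle whose nodes are labelled alternately $x$ and $\bar x$, with four nodes per occurrence of the variable and at least four in all. For each clause take a clique with one node per literal. Join each clique node to its own cycle node carrying the opposite literal. The resulting graph $H(\varphi)$ is subcubic and has $O(N)$ nodes.

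A stable set contains at most half of each cycle and at most one node of each clique. If it attains all these bounds, its cycle nodes define a truth assignment, and its clique nodes select a true literal in every clause. Conversely, every satisfying assignment arises in this way. This proves the first version.

For the second version, we may assume that no clause contains opposite literals. Form an array of square tiles, with one row per variable and one column per clause. A tile receives a bit $x$ from the left and a bit $c$ from above. It passes $x$ to the right. It passes $c\vee x$, $c\vee\bar x$ or $c$ downwards, according to whether the variable occurs in the clause positively, negatively or not at all.

Each of the three tile types is computed by a fixed plane circuit of NAND gates. Indeed, a crossing can be replaced by three XOR gates, and an XOR gate by four NAND gates, both without crossings. Introduce a variable for each signal, and replace each gate $r=\neg(p\wedge q)$ by the clauses
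$$(p\vee r),\qquad(q\vee r),\qquad(\bar p\vee\bar q\vee\bar r).$$
The variable–clause incidence graph remains plane. Add unit clauses that force $0$ at the top of each column and $1$ at the bottom. The satisfying assignments of the resulting formula $\varphi'$, restricted to the inputs on the left side, are exactly those of $\varphi$.

Now construct $H(\varphi')$, attaching the clauses to each cycle in their order in the plane. It consists of one plane subcubic piece per tile, taken from a finite list. Neighbouring pieces are joined by two edges of the cycle of their common variable. Each piece can be drawn, with disjoint paths as edges, in a square grid of constant side, with its outgoing edges ending at prescribed boundary points. Placing these drawings side by side gives a subdivision of $H(\varphi')$ in a square grid graph of side $O(N)$. $\square$
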